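\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}

\title{Byzantine-Resilient Federated Learning\\ Without Matrix Concentration}
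\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data and Diggavi proved that stochastic gradient descent (SGD) with local iterations, combined with an outlier filter at the server, converges on heterogeneous data despite Byzantine clients. We give a short proof of their theorem for both strongly-convex and non-convex objectives. In each round we compare every client with exact gradient descent on the global loss. A single scalar Chernoff bound then replaces matrix concentration, and a linear interpolation turns the whole run into gradient descent with small errors. We also prove the guarantee that we need from the filter. The assumptions, step-size, and corruption tolerance are unchanged, and the approximation error improves by a factor equal to the number of local iterations.
\end{abstract}

\section{Introduction}

In federated learning, a server trains a model on data that stays with $R$ clients. Client $r$ holds $n_r$ data points, with losses $F_{r,i}:\R^d\to\R$, and the task is to minimize
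\[
F(\bx):=\frac1R\sum_{r=1}^R F_r(\bx),\qquad\text{where } F_r(\bx):=\frac1{n_r}\sum_{i=1}^{n_r}F_{r,i}(\bx).
\]
Four features complicate this task: {\sf (i)} the local losses $F_r$ differ; {\sf (ii)} clients take $H$ local steps between communications; {\sf (iii)} only $K$ clients take part in each round; and {\sf (iv)} some of them send arbitrary messages. The main theorem of Data and Diggavi \cite[Theorem 1]{DD20} handles all four, for local SGD equipped with the filter of Steinhardt, Charikar, and Valiant \cite{SCV18}. Our aim is a simpler proof of that theorem.\footnote{All statements and numbering attributed to \cite{DD20} follow the arXiv version, in which the filter tolerates a $\frac14$ fraction of outliers.}

\subsection{Related Work}

The proof in \cite{DD20} begins with a matrix concentration lemma from \cite{DD20a}. That lemma is a version, for non-identical distributions, of a result in \cite{SCV18} that rests on ideas from graph sparsification. The proof then bounds the variance of each accumulated gradient, the differences between their means, and the drift between pairs of clients. Finally, for each class of objectives, it combines one recurrence at synchronization times with another at the remaining times.

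The closest later analysis that we know is by Allouah et al.\ \cite{AFG+24}. It gives sharper non-convex bounds for the server's iterates, again through a pairwise drift recursion. It does not imply the theorem of \cite{DD20}: it assumes smooth local losses, uniformly sampled clients, a smaller step-size, and an aggregator whose error vanishes when the honest inputs agree. The filter used here does not have the last property. The recent analyses in \cite{GDH26,RWL26} concern clients that take no local SGD steps.

Several of our ingredients have precedents. Robust aggregation is treated as an inexact gradient oracle in \cite{YCRB19,GDH26}, and our two final computations are the standard ones for such oracles; see, e.g., \cite{AS20}. Auxiliary sequences are common in the study of local SGD \cite{Sti19}, and a gradient descent trajectory restarted in each round appears in \cite{KKD+25}. Truncating squared deviations before applying concentration is a familiar device in robust statistics; see, e.g., \cite{DKP20}. The weight invariant in our analysis of the filter is due to \cite{SCV18}.

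\subsection{Our Contributions}

Three observations remove the three stages of the original proof.
\begin{enumerate}
\item {\bf No matrix concentration.} The variance assumption controls the full Euclidean norm of the noise. It therefore suffices to attach one number to each client and to bound one sum of independent $[0,1]$-valued variables.
\item {\bf No pairwise drift.} Given the start of a round, all clients stay near one deterministic trajectory, by a two-line pathwise estimate. The means and variances of the accumulated gradients are never needed.
\item {\bf One recurrence.} Spreading the error of a round evenly over its steps produces an inexact gradient descent in which synchronization times play no special role.
\end{enumerate}
Apart from textbook facts about smooth functions and probability, everything is proved below, including the filter guarantee that \cite{DD20} imports.

\subsection{Paper Organization}

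Section~\ref{sec:setup} states the theorem of \cite{DD20} (Theorem~\ref{thm:DD}) and a sharper version with free filter parameters (Theorem~\ref{thm:main}). Section~\ref{sec:rage} analyzes one round. Sections~\ref{sec:convex} and~\ref{sec:nonconvex} prove Theorem~\ref{thm:main}, and Section~\ref{sec:DD} obtains Theorem~\ref{thm:DD} by substitution.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $\|\cdot\|$ for the Euclidean norm. For an event $\cG$, the symbol $\E_\cG$ denotes expectation conditioned on $\cG$, and $\|X\|_\cG:=(\E_\cG\|X\|^2)^{1/2}$ is the corresponding $L^2$ norm.

\section{Problem Setup and Our Results}\label{sec:setup}

\subsection{Assumptions}

Throughout, $F$ has a minimizer $\bx^*$ and is $L$-smooth with $L>0$, meaning that $\nabla F$ is $L$-Lipschitz. The local losses need not be $L$-smooth or convex.

\begin{assumption}[Bounded local variances]\label{as:var}
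$\frac1{n_r}\sum_{i=1}^{n_r}\|\nabla F_{r,i}(\bx)-\nabla F_r(\bx)\|^2\le\sigma^2$ for all $\bx$ and $r$.
\end{assumption}

\begin{assumption}[Bounded gradient dissimilarity]\label{as:het}
$\|\nabla F_r(\bx)-\nabla F(\bx)\|\le\kappa$ for all $\bx$ and $r$.
\end{assumption}

A mini-batch gradient $\bg_r(\bx)$ is the average of $\nabla F_{r,i}(\bx)$ over a uniformly random $b$-subset of $[n_r]$, drawn afresh and independently by each client at each step. The centered gradients sum to zero, so two distinct draws have non-positive expected inner product. Hence
\begin{equation}\label{eq:var}
\E\|\bg_r(\bx)-\nabla F_r(\bx)\|^2\le s^2,\qquad\text{where } s:=\sigma/\sqrt b .
\end{equation}

\subsection{Adversary Model}

Corrupt clients may collude, observe everything computed so far, and send arbitrary vectors. Only their messages affect the server. As in \cite[Remark 1]{DD20}, we therefore define their local models as if they performed the local steps honestly.

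The corruption level $\eps$ has two meanings in \cite{DD20}, and we cover both:
\begin{itemize}
\item[(A)] at most $\eps K$ of the $K$ clients in each round are corrupt;
\item[(B)] at most $\eps R$ of all $R$ clients are corrupt.
\end{itemize}
The proof in \cite{DD20} uses (A), through its Theorem 3, while its description of the adversary uses (B).

\subsection{Main Results}

Algorithm~\ref{alg:sgd} is the method of \cite{DD20}. It calls the filter RAGE (Algorithm~\ref{alg:rage}), whose parameters are an outlier fraction $\delta$ and a threshold $\theta$.\footnote{We correct two misprints in the pseudocode of \cite{DD20}. The accumulated gradient is given the sign used in the analysis there, and the filter is normalized by its number of inputs $K$ instead of $R$.} The synchronization times are $t_k=kH$. The average iterates in round $k$ are
\[
\bx^{t_k+h}:=\frac1K\sum_{r\in\cK}\bx_r^{(h)},\qquad 0\le h<H,
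\]
which agrees with the server's model when $h=0$. The horizon $T\ge1$ need not be a multiple of $H$.

\begin{algorithm}[t]
\caption{Local SGD with filtering \cite{DD20}}\label{alg:sgd}
\begin{algorithmic}[1]
\STATE Start from $\bx^0=\mathbf 0$.
\FOR{$k=0,1,2,\dots$}
\STATE The server picks any set $\cK$ of $K$ clients, and each $r\in\cK$ sets $\bx_r^{(0)}=\bx^{t_k}$.
\STATE Each $r\in\cK$ computes $\bx_r^{(h+1)}=\bx_r^{(h)}-\eta\,\bg_r(\bx_r^{(h)})$ for $h=0,\dots,H-1$.
\STATE Client $r$ reports $\widetilde\bx_r$, which equals $\bx_r^{(H)}$ if $r$ is honest.
\STATE The server applies RAGE$(\delta,\theta)$ to the vectors $\widetilde\bg_r=(\bx^{t_k}-\widetilde\bx_r)/\eta$, $r\in\cK$, and obtains $\widehat\bg$.
\STATE The server sets $\bx^{t_{k+1}}=\bx^{t_k}-\eta\widehat\bg$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem 1]{DD20}}]\label{thm:DD}
Let $\eps,\eps'>0$ satisfy $\eps+\eps'\le\frac K{4R}$, and define
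\[
\sigma_0^2=\frac{25H^2\sigma^2}{b\eps'}\Big(1+\frac{4d}{3K}\Big)+28H^2\kappa^2,\qquad
\varUpsilon^2=32\sigma_0^2(\eps+\eps'),\qquad
\varGamma=\frac{3\varUpsilon^2}H+\frac{11H\sigma^2}b+36H\kappa^2 .
\]
Run Algorithm~\ref{alg:sgd} with $\eta=\frac1{8HL}$. Under (A), use the filter parameters of \cite{DD20}, namely $\delta=\eps+\eps'$ and $\theta=\sigma_0$. Under (B), use $\delta=\frac14$ and $\theta=\frac87H(\kappa+2s)$. Then there is an event $\cG$ of probability at least $1-\frac TH\exp\big(-\frac{\eps'^2(1-\eps)K}{16}\big)$ for which the following hold.
\begin{itemize}
\item {\bf Strongly-convex:} If $F$ is $\mu$-strongly convex with $\mu>0$, then
\[
\E_\cG\|\bx^T-\bx^*\|^2\le\Big(1-\frac\mu{16HL}\Big)^T\|\bx^0-\bx^*\|^2+\frac{13}{\mu^2}\varGamma .
\]
\item {\bf Non-convex:} Without any convexity,
\[
\frac1T\sum_{t=0}^T\E_\cG\|\nabla F(\bx^t)\|^2\le\frac{16HL}T\big[F(\bx^0)-F(\bx^*)\big]+\frac92\varGamma .
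\]
\end{itemize}
\end{theorem}

As usual, nothing is asserted unless the probability bound is positive. The constant $32$ makes explicit an $\mathcal O(\cdot)$ in \cite{DD20}. We derive Theorem~\ref{thm:DD} from the following statement.

\begin{theorem}[Convergence for general filter parameters]\label{thm:main}
Let $0<\eps'\le\delta\le\frac14$, and suppose that at most $(\delta-\eps')K$ clients in each round are corrupt. Put $\rho=\frac87(\kappa+2s)$, and run Algorithm~\ref{alg:sgd} with $\eta=\frac1{8HL}$ and any $\theta\ge H\rho$. Define
\[
\Delta=2\rho+\frac{8\sqrt\delta\,\theta}H,\qquad p=\frac TH e^{-\eps'K/6}.
\]
If $p\le1$, there is an event $\cG$ of probability at least $1-\frac p2$ for which the following hold.
\begin{itemize}
\item {\bf Strongly-convex:} If $F$ is $\mu$-strongly convex with $\mu>0$, then
\begin{equation}\label{eq:convex}
\E_\cG\|\bx^T-\bx^*\|^2\le\Big(1-\frac\mu{8HL}\Big)^T\|\bx^0-\bx^*\|^2+\frac{2\Delta^2}{\mu^2}.
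\end{equation}
\item {\bf Non-convex:} Without any convexity,
\begin{equation}\label{eq:nonconvex}
\frac1T\sum_{t=0}^T\E_\cG\|\nabla F(\bx^t)\|^2\le\frac{16HL}T\big[F(\bx^0)-F(\bx^*)\big]+3\Delta^2 .
\end{equation}
\end{itemize}
\end{theorem}

\subsection{Important Remarks About Theorem~\ref{thm:DD} and Theorem~\ref{thm:main}}

\paragraph{Probability and expectation.}
In \cite{DD20}, the bounds on expectations are said to hold with high probability. We make this precise by conditioning on $\cG$. The same bounds follow for the restricted expectations $\E[\,\cdot\,\mathbf 1_\cG]$, which are no larger.

\paragraph{Approximation error.}
Section~\ref{sec:DD} shows that Theorem~\ref{thm:DD} holds with $\varGamma/H$ in place of $\varGamma$. With $\theta=H\rho$, the error is $\Delta^2=\mathcal O(\kappa^2+\sigma^2/b)$. Thus the factors $1/\eps'$ and $d/K$ enter only through the choice of threshold.

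\paragraph{The threshold under (B).}
If one keeps $\theta=\sigma_0$ under (B) and takes $\delta=(\eps+\eps')R/K$, the computation in Section~\ref{sec:DD} gives Theorem~\ref{thm:DD} with $\varUpsilon^2$ multiplied by $R/K$. For that threshold such a loss is unavoidable. Take $d=H=b=T=1$, all losses equal to $x^2/2$, $L=\mu=\sigma=1$, $\kappa=0$, and $\eps=\eps'=\frac K{8R}$ with $8\mid K$. Let all $K/8$ corrupt clients be selected and submit $\widetilde g_r=\sigma_0$. The filter stops at once and returns $\sigma_0/8$, so $|x^1-x^*|^2=(\sigma_0/64)^2=\Omega(R/K)$, whereas $\varGamma=\mathcal O(1)$. This is why we lower the threshold under (B).

\section{Robust Accumulated Gradient Estimation (RAGE)}\label{sec:rage}

In Sections~\ref{sec:rage}--\ref{sec:nonconvex} we assume the hypotheses of Theorem~\ref{thm:main}. Let
\[
\Phi(\bx):=\bx-\eta\nabla F(\bx)
\]
be one step of exact gradient descent, and let $\Phi^h$ be its $h$-fold iterate. In round $k$, the accumulated gradient of exact gradient descent is $\bg^\circ:=(\bx^{t_k}-\Phi^H(\bx^{t_k}))/\eta$. We show that the server estimates this vector.

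\begin{theorem}[One round]\label{thm:round}
There is an event $\cG$ of probability at least $1-\frac p2$ on which every round with $t_{k+1}\le T$ has the following properties.
\begin{enumerate}
\item {\bf Scalar concentration:} Some $\cS\subseteq\cK$ with $|\cS|\ge(1-\delta)K$ satisfies $\frac1{|\cS|}\sum_{r\in\cS}\|\widetilde\bg_r-\bg^\circ\|^2\le H^2\rho^2$.
\item {\bf Outlier filtering:} $\|\widehat\bg-\bg^\circ\|\le H\Delta$. Equivalently, $\|\bx^{t_{k+1}}-\Phi^H(\bx^{t_k})\|\le H\eta\Delta$.
\end{enumerate}
\end{theorem}

\subsection{Scalar Concentration}

Fix a round $k$, and let $\xi_r^{(j)}:=\|\bg_r(\bx_r^{(j)})-\nabla F_r(\bx_r^{(j)})\|$ be the size of the noise at local step $j$ of client $r$.

\begin{lemma}\label{lem:track}
For all $r\in\cK$ and $0\le h\le H$, we have $\|\bx_r^{(h)}-\Phi^h(\bx^{t_k})\|\le\frac87\eta\sum_{j<h}(\kappa+\xi_r^{(j)})$.
\end{lemma}

\begin{proof}
By Assumption~\ref{as:het}, $\|\bx_r^{(j+1)}-\Phi(\bx_r^{(j)})\|\le\eta(\kappa+\xi_r^{(j)})$. The map $\Phi$ is $(1+\eta L)$-Lipschitz, so the distances $D_j=\|\bx_r^{(j)}-\Phi^j(\bx^{t_k})\|$ satisfy $D_0=0$ and $D_{j+1}\le(1+\eta L)D_j+\eta(\kappa+\xi_r^{(j)})$. Unroll this and use $(1+\eta L)^H\le e^{1/8}\le\frac87$.
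\end{proof}

We now prove the first part of Theorem~\ref{thm:round}. Condition on the history up to and including the choice of $\cK$. The numbers $a_r:=\frac1H\sum_{j<H}\xi_r^{(j)}$, $r\in\cK$, are then independent, and $\E a_r^2\le s^2$ by \eqref{eq:var} and Jensen's inequality. Define
\[
Z_r:=\min\Big\{1,\frac{\eps'a_r^2}{3s^2}\Big\},\qquad Z:=\sum_{r\in\cK}Z_r,\qquad \lambda:=\frac{\eps'K}3 .
\]
(If $s=0$, then $a_r=0$ and we set $Z_r=0$.) Since $2^z\le1+z$ on $[0,1]$, we have $\E2^Z\le(1+\eps'/3)^K\le e^\lambda$. Also $2^{\eps'K}=8^\lambda\ge e^{2\lambda}$. Markov's inequality for $2^Z-1$ gives
\[
\Pr[Z\ge\eps'K]\le\frac{e^\lambda-1}{e^{2\lambda}-1}=\frac1{e^\lambda+1}\le\frac12e^{-\eps'K/6}.
\]
Let $\cG$ be the event that $Z<\eps'K$ in each of the first $\lfloor T/H\rfloor$ rounds. By the union bound, $\Pr[\cG]\ge1-\frac p2$.

On $\cG$, let $\cS$ consist of the honest clients in $\cK$ with $Z_r<1$. Fewer than $\eps'K$ clients have $Z_r=1$, so $|\cS|\ge(1-\delta)K\ge\frac34K$. The truncation is inactive on $\cS$, so
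\[
\sum_{r\in\cS}a_r^2\le\frac{3s^2}{\eps'}Z\le3s^2K\le4s^2|\cS| .
\]
For $r\in\cS$, Lemma~\ref{lem:track} gives $\|\widetilde\bg_r-\bg^\circ\|\le\frac87H(\kappa+a_r)$. By the triangle inequality in $\ell_2$, the root mean square of these distances is at most $\frac87H(\kappa+2s)=H\rho$. \qed

\subsection{Proof of the Second Part of Theorem~\ref{thm:round}}

The filter is given in Algorithm~\ref{alg:rage}, with the following notation. Let $\beta(\alpha):=\frac{\alpha(2+\alpha)}{4-\alpha}$, which increases on $[0,1]$, and put $\beta_0:=\beta(1-\delta)\ge\beta(\frac34)>\frac58$. A probability vector on $\cA\subseteq[K]$ is \emph{admissible} if its entries are at most $\frac1{\beta_0K}$. The matrix $\bG_\cA$ has columns $\bg_i$, $i\in\cA$.

The cost $\Psi$ is convex in $\bW$ and linear in $\bY$ on compact convex domains, so a saddle point exists whenever there is an admissible vector. If there is none, the output may be defined arbitrarily; the proof below shows that this does not occur on $\cG$.

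\begin{algorithm}[t]
\caption{RAGE$(\delta,\theta)$ on inputs $\bg_1,\dots,\bg_K$ \cite{SCV18,DD20}}\label{alg:rage}
\begin{algorithmic}[1]
\STATE Set $\cA=[K]$ and $c_i=1$ for all $i$.
\LOOP
\STATE Find a saddle point $(\bW^*,\bY^*)$ of
\[
\Psi(\bW,\bY)=\sum_{i\in\cA}c_i(\bg_i-\bG_\cA\bw_i)^\top\bY(\bg_i-\bG_\cA\bw_i),
\]
minimizing over $\bW$ with admissible columns $\bw_i$ and maximizing over $\bY\succeq0$ with $\operatorname{tr}\bY\le1$.
\STATE Set $\tau_i=(\bg_i-\bG_\cA\bw_i^*)^\top\bY^*(\bg_i-\bG_\cA\bw_i^*)$ for $i\in\cA$, and $\tau_{\max}=\max_{i\in\cA}\tau_i$.
\STATE If $\sum_{i\in\cA}c_i\tau_i\le4K\theta^2$, stop and return $\widehat\bg=\frac1{|\cA|}\sum_{i\in\cA}\bg_i$.
\STATE Multiply $c_i$ by $1-\tau_i/\tau_{\max}$ for each $i\in\cA$, and delete from $\cA$ every $i$ with $c_i<\frac12$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The second part of Theorem~\ref{thm:round} follows from the first part and the next lemma with $\nu=H\rho$. The lemma is an explicit variant of the guarantee in \cite{SCV18}, and the first half of its proof is the argument given there.

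\begin{lemma}\label{lem:filter}
Let $\delta\le\frac14$ and $0\le\nu\le\theta$. Suppose that $\bg^\circ\in\R^d$ and $\cS\subseteq[K]$ satisfy $|\cS|\ge(1-\delta)K$ and $\sum_{i\in\cS}\|\bg_i-\bg^\circ\|^2\le|\cS|\nu^2$. Then Algorithm~\ref{alg:rage} stops, and $\|\widehat\bg-\bg^\circ\|\le2\nu+8\sqrt\delta\,\theta$.
\end{lemma}

\begin{proof}
The algorithm commutes with translations, so assume $\bg^\circ=\mathbf 0$. Let $\alpha=|\cS|/K$.

\emph{Most of $\cS$ survives.} Let deleted indices keep their last weights. We show by induction that every pass starts with
\begin{equation}\label{eq:inv}
\sum_{i\in\cS}(1-c_i)\le\frac\alpha4\sum_{i\in[K]}(1-c_i).
\end{equation}
Initially both sides vanish. Suppose that \eqref{eq:inv} holds. The indices outside $\cS$ contribute at most $(1-\alpha)K$ to the last sum, so $\sum_{i\in\cS}(1-c_i)\le\frac{\alpha(1-\alpha)}{4-\alpha}K$. Every deleted index has $1-c_i>\frac12$, and hence
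\[
|\cS\cap\cA|\ge\alpha K-\frac{2\alpha(1-\alpha)}{4-\alpha}K=\beta(\alpha)K\ge\beta_0K .
\]
So the uniform distributions on $\cS\cap\cA$ and on $\cA$ are admissible. Let $\bar\bg$ be the mean of the inputs in $\cS\cap\cA$. Each $\bw_i^*$ minimizes its own term of $\Psi(\cdot,\bY^*)$, and $\bY^*\preceq\mathbf I$. Therefore
\[
\sum_{i\in\cS\cap\cA}c_i\tau_i\le\sum_{i\in\cS\cap\cA}\|\bg_i-\bar\bg\|^2\le\sum_{i\in\cS\cap\cA}\|\bg_i\|^2\le\alpha K\theta^2 .
\]
If the algorithm does not stop, this is at most $\frac\alpha4\sum_{i\in\cA}c_i\tau_i$. Since $c_i$ decreases by $c_i\tau_i/\tau_{\max}$, the update preserves \eqref{eq:inv}. Each update deletes an index, so the algorithm eventually stops.

\emph{The output is small.} Consider the last pass. Fix a unit vector $\bu$, put $v_i=\langle\bu,\bg_i\rangle$, and let $M$ be the maximum of $\sum_{i\in\cA}w_iv_i$ over admissible $\bw$. Then $\langle\bu,\widehat\bg\rangle\le M$, and $\langle\bu,\bG_\cA\bw_i^*\rangle\le M$ for all $i\in\cA$. As $c_i\ge\frac12$ on $\cA$, the stopping rule gives
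\[
\sum_{i\in\cA}(v_i-M)_+^2\le2\Psi(\bW^*,\bu\bu^\top)\le2\Psi(\bW^*,\bY^*)\le8K\theta^2 .
\]
Take $\bw$ attaining $M$, and set $q_i=\beta_0Kw_i\in[0,1]$. Then $\sum_{i\in\cA}q_i(v_i-M)=0$, and $\Lambda:=\sum_{i\in\cS\cap\cA}q_i\ge(\beta_0-\delta)K\ge\frac38K$. By the Cauchy--Schwarz inequality,
\[
\Lambda M=\sum_{i\in\cS\cap\cA}q_iv_i+\sum_{i\in\cA\setminus\cS}q_i(v_i-M)\le\sqrt{\Lambda}\sqrt{K\nu^2}+\sqrt{\delta K}\sqrt{8K\theta^2}.
\]
Thus $\langle\bu,\widehat\bg\rangle\le M\le\sqrt{8/3}\,\nu+\frac83\sqrt{8\delta}\,\theta\le2\nu+8\sqrt\delta\,\theta$ for every unit vector $\bu$.
\end{proof}

\section{Convergence Proof of the Strongly-Convex Part of Theorem~\ref{thm:main}}\label{sec:convex}

Let $\cG$ be the event of Theorem~\ref{thm:round}. The next lemma uses no convexity and serves both parts of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:inexact}
There are random vectors $\by^t$ and $\be^t$ such that $\by^0=\bx^0$, $\by^T=\bx^T$, and, for $0\le t<T$,
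\[
\by^{t+1}=\by^t-\eta\big(\nabla F(\by^t)+\be^t\big),\qquad\|\be^t\|_\cG\le\frac98\Delta,\qquad\|\bx^t-\by^t\|_\cG\le\frac\Delta{4L}.
\]
\end{lemma}

\begin{proof}
Fix a round with $t_k<T$, and put $\ell=\min\{H,T-t_k\}$ and $\bz^h=\Phi^h(\bx^{t_k})$. We first note that
\begin{equation}\label{eq:close}
\|\bx^{t_k+h}-\bz^h\|_\cG\le h\eta\Delta\qquad\text{for }0\le h\le\ell .
\end{equation}
For $h=H$ this follows from Theorem~\ref{thm:round}. For $h<H$, average Lemma~\ref{lem:track} over $r\in\cK$. Each average $\frac1K\sum_{r\in\cK}\xi_r^{(j)}$ has second moment at most $s^2$, and $\Pr[\cG]\ge\frac12$, so its $\|\cdot\|_\cG$ norm is at most $\sqrt2\,s$. The left side of \eqref{eq:close} is therefore at most $h\eta\rho\le h\eta\Delta$.

Now spread the final discrepancy $\bd:=\bx^{t_k+\ell}-\bz^\ell$ evenly over the round:
\[
\by^{t_k+h}:=\bz^h+\frac h\ell\,\bd,\qquad0\le h\le\ell .
\]
This agrees with $\bx^{t_k+h}$ at $h=0$ and $h=\ell$, so the rounds join into one sequence from $\bx^0$ to $\bx^T$. For $t=t_k+h$ with $h<\ell$, the recurrence in the lemma holds with
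\[
\be^t=\nabla F(\bz^h)-\nabla F(\by^t)-\frac{\bd}{\eta\ell},\qquad\text{and so}\qquad
\|\be^t\|\le(\eta Lh+1)\frac{\|\bd\|}{\eta\ell}\le\frac98\cdot\frac{\|\bd\|}{\eta\ell}.
\]
By \eqref{eq:close}, $\|\bd\|_\cG\le\ell\eta\Delta$. This gives $\|\be^t\|_\cG\le\frac98\Delta$ and $\|\bx^t-\by^t\|_\cG\le2h\eta\Delta\le\frac\Delta{4L}$.
\end{proof}

Suppose that $F$ is $\mu$-strongly convex. Since $\eta\le1/L$, the gradient step $\Phi$ is $(1-\eta\mu)$-Lipschitz. (This standard fact is \cite[Theorem 2.1.5]{Nes04} applied to $\frac12\|\bx\|^2-\eta F(\bx)$: a convex function that exceeds each of its tangent planes by at most $\frac C2\|\bx-\by\|^2$ has a $C$-Lipschitz gradient.) As $\Phi(\bx^*)=\bx^*$, convexity of the square gives
\[
\|\by^{t+1}-\bx^*\|^2\le\Big((1-\eta\mu)\|\by^t-\bx^*\|+\eta\mu\frac{\|\be^t\|}\mu\Big)^2\le(1-\eta\mu)\|\by^t-\bx^*\|^2+\eta\mu\frac{\|\be^t\|^2}{\mu^2}.
\]
Take $\E_\cG$ and unroll, using $\E_\cG\|\be^t\|^2\le2\Delta^2$ and $\eta\mu\sum_{j\ge0}(1-\eta\mu)^j=1$. Since $\by^0=\bx^0$ and $\by^T=\bx^T$, this proves \eqref{eq:convex}. \qed

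\section{Convergence Proof of the Non-Convex Part of Theorem~\ref{thm:main}}\label{sec:nonconvex}

Extend the sequence of Lemma~\ref{lem:inexact} by one exact step: $\be^T=\mathbf 0$ and $\by^{T+1}=\Phi(\by^T)$. For $0\le t\le T$, write $\bg=\nabla F(\by^t)$ and $\be=\be^t$. Smoothness and $\eta L\le\frac18$ give
\begin{align*}
\frac{F(\by^t)-F(\by^{t+1})}\eta&\ge\langle\bg,\bg+\be\rangle-\frac1{16}\|\bg+\be\|^2\\
&=\frac{15}{16}\|\bg\|^2+\frac78\langle\bg,\be\rangle-\frac1{16}\|\be\|^2\ \ge\ \frac34\|\bg\|^2-\frac{13}{12}\|\be\|^2,
\end{align*}
where we used $\frac78\|\bg\|\|\be\|\le\frac3{16}\|\bg\|^2+\frac{49}{48}\|\be\|^2$. Smoothness also gives $\|\nabla F(\bx^t)\|^2\le\frac32\|\bg\|^2+3L^2\|\bx^t-\by^t\|^2$. Hence
\[
\|\nabla F(\bx^t)\|^2\le\frac2\eta\big[F(\by^t)-F(\by^{t+1})\big]+\frac{13}6\|\be^t\|^2+3L^2\|\bx^t-\by^t\|^2 .
\]
The last two terms vanish at $t=T$. Sum over $0\le t\le T$, use $F(\by^{T+1})\ge F(\bx^*)$, and take $\E_\cG$:
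\[
\sum_{t=0}^T\E_\cG\|\nabla F(\bx^t)\|^2\le16HL\big[F(\bx^0)-F(\bx^*)\big]+\Big(\frac{13}6\cdot\frac{81}{64}+\frac3{16}\Big)T\Delta^2 .
\]
The constant in parentheses is $\frac{375}{128}<3$, which proves \eqref{eq:nonconvex}. \qed

\section{Convergence Proof of Theorem~\ref{thm:DD}}\label{sec:DD}

It remains to substitute parameters into Theorem~\ref{thm:main}. Let $Q=\sigma_0^2(\eps+\eps')/H^2$. The definitions and the inequality $(\kappa+2s)^2\le\frac87\kappa^2+32s^2$ give
\[
Q\ge25s^2,\qquad\rho^2\le\frac32\kappa^2+42s^2,\qquad\frac{3\varGamma}{2H}\ge54\kappa^2+144Q .
\]

Under (A), $\delta=\eps+\eps'\le\frac14$, and each round has at most $(\delta-\eps')K$ corrupt clients. Since $\eps'\le\frac14$, we have $\theta^2=\sigma_0^2\ge H^2(100s^2+28\kappa^2)\ge H^2\rho^2$. Moreover,
\[
\Delta^2\le8\rho^2+128Q\le12\kappa^2+142Q .
\]

Under (B), each round has at most $\eps R\le\frac K4-\eps'R\le(\frac14-\eps')K$ corrupt clients. With $\delta=\frac14$ and $\theta=H\rho$,
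\[
\Delta^2=36\rho^2\le54\kappa^2+61Q .
\]

In both cases $\Delta^2\le\frac{3\varGamma}{2H}$. Also, $\frac{\eps'}6\ge\frac{\eps'^2(1-\eps)}{16}$, so $p$ is at most the failure probability allowed in Theorem~\ref{thm:DD}, which we may assume is below $1$. Theorem~\ref{thm:main} therefore applies, with error terms
\[
\frac{2\Delta^2}{\mu^2}\le\frac3{\mu^2}\cdot\frac\varGamma H\qquad\text{and}\qquad3\Delta^2\le\frac92\cdot\frac\varGamma H .
\]
Since $H\ge1$ and $0\le1-\frac\mu{8HL}\le1-\frac\mu{16HL}$, both bounds of Theorem~\ref{thm:DD} follow. \qed

\end{document}
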